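# Integrating Ads and Organic Items without Knowing How Far Users Scroll

Claude

*Autonomous unpublished manuscript*

**Abstract.** E-commerce platforms mix ads with organic items and limit the number of ads in given intervals of slots. We ask how much a truthful mechanism must lose if it ranks the items without knowing the exposures of the slots. We work in the integrated ad system of Li, Qi, Wang and Yu, with separable click-through rates, independent regular values and enough organic items to fill the page. The objective is a weighted sum of revenue and merchandise volume.

We find the exact worst-case ratio for every system of upper quotas on intervals. If at most $d(s,t)$ ads fit into slots $s+1,\dots,t$ of a page with $K$ slots, the ratio is

$$\min_{0<s<t\le K}\ \frac{4s+d(s,t)}{4s+\min\{d(0,t),\,t-s\}}.$$

It is never below $4/5$, and a universally truthful randomized mechanism attains it. When at most $c\le l/2$ ads may appear in any $l$ consecutive slots and $K\ge l+c$, the ratio is $5/6$, and greedy ranking with one random threshold attains it. Plain greedy ranking, which had been claimed optimal there, guarantees exactly $2/3$. We also determine the best guarantee that a deterministic rule can give on every bid profile.

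**Keywords:** E-Commerce Platforms · Ad Auctions · Sparsity Constraints · Unknown Exposures.

## 1 Introduction

A search result page on an e-commerce platform contains organic items and sponsored ads. Both generate gross merchandise volume (GMV), and the ads also generate revenue. Li, Qi, Wang and Yu [9] proposed to allocate the two kinds of items together. They showed that a weighted sum of revenue and GMV is maximized by giving each item a score, its revised virtual value, and sorting by score.

This ranking never looks at the exposures of the slots. That is valuable, because exposures describe how far users scroll, which varies with the user, the device and the query. One sorted page is optimal for all of them.

In practice, platforms also keep ads sparse. Li et al. consider at most $c$ ads in each row of $l$ slots, and at most $c$ ads in any $l$ consecutive slots of a column. They fill the slots greedily, again ignoring the exposures, and state that the result is optimal (Theorems 4 and 5 of the arXiv version). These two statements are false. Suppose that ads may not be adjacent, the organic scores are $10,0,0$, and the ad scores are $9,9$. A user who sees one slot should get the greedy page $(10,9,0)$. A user who sees three slots should get $(9,10,9)$. The appendix gives counterexamples to both statements with strictly decreasing exposures.

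So under sparsity no single page need be best for everyone. Which restrictions on ads still allow optimal ranking without the exposures? Under the others, how much must be lost? Can a simple truthful mechanism achieve the least possible loss?

### 1.1 Our Contribution

All results concern upper quotas on intervals of slots, in the model of Section 2.

- **Exact ratios.** For every quota system we determine the best ratio of a mechanism whose allocation ignores the exposures (Theorem 1). We also determine the best guarantee of a deterministic rule on every score profile (Theorem 2), and that of greedy ranking (Theorem 4).
- **Techniques.** The optimal mechanism shows ads as early as it can without costing any prefix of the page more than a fixed fraction of its value. Any remaining loss can be traced to a conflict between just two scroll depths, in an instance with two nonzero scores (Lemma 5).
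- **Extensions.** We evaluate the ratios for row and column sparsity (Table 1). We also treat revenue maximization under a GMV floor, with both quantities approximated and with GMV measurements in place of the exposures (Theorem 3).
- **Practicability.** For column sparsity, the optimal ratio only requires multiplying all organic scores by one random number and then ranking greedily (Theorem 7). Fixed ad slots that fall back to organic items already guarantee $4/5$ under every quota system (Corollary 3).

| Quotas | Greedy | Best deterministic | Best randomized |
|---|---|---|---|
| On prefixes only | $1$ | $1$ | $1$ |
| Worst quota system | $1/2$ | $(\sqrt5-1)/2$ | $4/5$ |
| Column, $c=1$ | $2/3$ | $1/\sqrt2$ | $5/6$ |
| Column, $\rho\le 1/2$ | $2/3$ | Theorem 2 | $5/6$ |
| Column, $\rho\ge 1/2$ | $\frac1{2-\rho}$ | Theorem 2 | $\frac{4-3\rho}{5-4\rho}$ |
| Row | $1-\rho(1-\rho)$ | Theorem 2 | $1-\frac{\rho(1-\rho)}{4-3\rho}$ |

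**Table 1.** Exact worst-case ratios over score profiles and exposures, where $1\le c<l$ and $\rho=c/l$. The column entries assume $K\ge l+\min\{c,l-c\}$, and the row entries assume $K\ge l^2$.

### 1.2 Related Work

**Mixing ads and organic items.** The model and its reduction to scores come from [9], which builds on Myerson [11]. An et al. [1] study items that can be shown in either form. Yan et al. [12] and Chen et al. [4] merge two ranked lists subject to a minimum gap between ads. The latter use beam search with given exposures. Colini-Baldeschi et al. [6] solve allocation with gap rules by dynamic programming when the discount curves are known. Celis et al. [3] study ranking under quotas on prefixes, including cases where greedy ranking is optimal. We know of no earlier analysis of the loss from unknown exposures under interval quotas.

**Unknown horizons.** Asking one solution to be good at every cutoff is the idea behind robust matchings [7,10]. There the chosen edges can be listed in any order, whereas our constraints concern the order itself. Auctions with unknown supply are studied in [2].

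Our hard instances set a light item that cannot wait against a heavy item that can. This conflict is familiar from online scheduling of unit jobs, where the golden ratio and $5/4$ are the optimal deterministic and randomized ratios for 2-bounded instances (see [5] and its references). Our random threshold is in the spirit of the algorithm RMix of [5]. We also use two standard devices: writing interval constraints as difference constraints on prefix sums, and rounding prefix sums with a common random shift [8].

**Organization.** Section 2 gives the model. Section 3 constructs the optimal mechanisms. Section 4 studies greedy mechanisms and particular quota systems, and Section 5 concludes.

## 2 Notations and Preliminaries

### 2.1 Integrated Ad System with Quotas

There are $K\ge2$ slots, with exposures $\beta_1\ge\dots\ge\beta_K\ge\beta_{K+1}=0$. There are finitely many ad items and at least $K$ organic items. Item $i$ has a weight $w_i>0$ and a volume per click $g_i\ge0$. In slot $k$ it receives $w_i\beta_k$ expected clicks.

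Ad $i$ has a private value per click $v_i$. The values are independent, and $v_i$ has distribution $F_i$ with positive density $f_i$ on $[0,\bar v_i]$. We assume that $\phi_i(v)=v-(1-F_i(v))/f_i(v)$ is non-decreasing. For organic items, $\phi_i=0$.

A *quota system* is a family of intervals $J$ of slots with integer capacities $c_J\ge0$. A set $S$ of slots is *admissible* if $|S\cap J|\le c_J$ for all $J$. A *page* assigns distinct items to all the slots, and it is admissible if its set of ad slots is.

For $s,t\in\{0,\dots,K\}$, let $d(s,t)$ be the maximum of $|S\cap(s,t]|$ over admissible $S$. In particular, $d(s,t)=0$ when $s\ge t$. For $s<t$ and $\omega>0$, put

$$q(s,t)=\min\{d(0,t),\,t-s\},\qquad \Gamma_\omega=\min_{0<s<t\le K}\frac{\omega s+d(s,t)}{\omega s+q(s,t)}.$$

Since $d(s,t)\le q(s,t)$, we have $\Gamma_\omega\le1$.

### 2.2 Mechanism Design

A mechanism maps bids to a possibly random admissible page and to payments. It is *feasible* if it is Bayesian incentive compatible and individually rational. Let $x_i$ be the exposure of the slot of item $i$, or $0$ if $i$ is not shown. Revenue is the expected total payment, and $\mathrm{GMV}=\mathbb E\sum_i g_iw_ix_i$. Given $\alpha\in[0,1]$, the *score* of item $i$ is

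$$\psi_i=w_i\big(\alpha\phi_i(v_i)+(1-\alpha)g_i\big).$$

**Lemma 1 (Myerson [11]; see also [9]).** *Every feasible mechanism satisfies*

$$\alpha\,\mathrm{Revenue}+(1-\alpha)\,\mathrm{GMV}\le \mathbb E\sum_i\psi_ix_i .$$

*If each ad's $x_i$ is non-decreasing in its own bid, charge it the expected amount $w_i\big(v_ix_i(v)-\int_0^{v_i}x_i(z,v_{-i})\,dz\big)$. This mechanism is truthful in dominant strategies and individually rational, and equality holds above.*

### 2.3 Core Problems

As in [9], the *unconstrained problem* is to maximize $\alpha\,\mathrm{Revenue}+(1-\alpha)\,\mathrm{GMV}$. The *constrained problem* is to maximize revenue subject to $\mathrm{GMV}\ge V_0$. The benchmark is the best feasible mechanism that knows $\beta$.

A mechanism is *oblivious* if its distribution over pages, given the bids, does not depend on $\beta$. Its payments may depend on $\beta$, and it must be feasible for every $\beta$.

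Fix the scores. Let $S_k$ be the total score in the first $k$ slots of a page, and let $P_k$ be the maximum of $S_k$ over admissible pages. A *rule* maps score profiles to possibly random admissible pages.

**Definition 1.** A rule is *$r$-robust* if $\mathbb E S_k\ge rP_k$ for every score profile and every $k$. It is *monotone* if, for each outcome of its coins, raising the score of an ad never moves that ad down or off the page.

**Lemma 2.** *A monotone $r$-robust rule gives an oblivious mechanism that is universally truthful, that is, truthful for each outcome of its coins. This mechanism obtains at least $r$ times the optimum of the unconstrained problem, for all $\alpha$ and $\beta$.*

*Proof.* Scores are non-decreasing in bids, so Lemma 1 applies to each outcome of the coins. For every page, $\sum_i\psi_ix_i=\sum_k(\beta_k-\beta_{k+1})S_k$. Hence the optimum is at most $\mathbb E\sum_k(\beta_k-\beta_{k+1})P_k$, and the mechanism obtains at least $r$ times this amount. ∎

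Let $\beta^{(k)}$ consist of $k$ ones followed by zeros. Testing these vectors shows that a rule is $r$-robust exactly when it is $r$-approximate for every score profile and every $\beta$.

The payments can also be made independent of $\beta$. Suppose that $\beta_k$ is the probability that the user scrolls to depth at least $k$, and that the depth is observed. If the depth is $k$, charge each clicked ad its critical bid for entering the first $k$ slots. This is the payment of Lemma 1 for $\beta^{(k)}$, and that payment is linear in $\beta$.

## 3 The Optimal Oblivious Mechanisms

### 3.1 The Unconstrained Problem

We describe a set $S$ of ad slots by its *counting vector*, $Y_k=|S\cap(0,k]|$. Call a real vector $(Y_0,\dots,Y_K)$ a *path* if $Y_0=0$ and $Y_t-Y_s\le d(s,t)$ for all $s,t$. For a vector $U\ge0$ with $U_0=0$, define

$$\operatorname{env}(U)_t=\min_{0\le s\le K}\{U_s+d(s,t)\}.$$

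**Lemma 3.** *The function $d$ satisfies the triangle inequality. The integer paths are exactly the counting vectors of admissible sets. The vector $\operatorname{env}(U)$ is the coordinatewise largest path below $U$.*

*Proof.* For all $s,t$, the number $d(s,t)$ is the maximum of $Y_t-Y_s$ over counting vectors of admissible sets. (For $s\ge t$ the empty set attains it.) This gives the triangle inequality and shows that these vectors are paths. Conversely, an integer path has increments in $\{0,1\}$, since $d(k,k-1)=0$ and $d(k-1,k)\le1$. It respects a quota on $J=(s,t]$ because $d(s,t)\le c_J$.

The triangle inequality shows that $\operatorname{env}(U)$ is a path, and the term $s=t$ shows that it lies below $U$. Any path $Y\le U$ satisfies $Y_t\le U_s+d(s,t)$ for all $s$. ∎

Let $a_1\ge a_2\ge\cdots$ be the positive ad scores, with ties broken by a fixed order. Pad this list with dummy ads of score $0$. Let $b_1\ge b_2\ge\dots\ge0$ be the organic scores. Let $A(y)$ and $B(y)$ be the sums of the first $y$ terms of the two lists, interpolated linearly between integers. Put

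$$W_k(y)=A(y)+B(k-y),\qquad 0\le y\le k.$$

The *page of an integer path* $Y$ puts the $j$th ad in the slot where $Y$ first reaches $j$. It omits the dummies and fills all remaining slots with organic items in order. This page is admissible and has $S_k\ge W_k(Y_k)$. Every page with $y$ ads in its first $k$ slots has $S_k\le W_k(y)$. Since subsets of admissible sets are admissible, it follows that

$$P_k=\max_{0\le y\le d(0,k)}W_k(y).\tag{1}$$

The slope of $W_k$ on $[i-1,i]$ is $a_i-b_{k-i+1}$, so $W_k$ is concave. The indices $i\le k$ with $a_i\ge b_{k-i+1}$ form an initial segment, whose length we call $z_k$. If $i$ qualifies for $k$, then it qualifies for $k+1$. If $i\ge2$ qualifies for $k+1$, then $i-1$ qualifies for $k$. Hence

$$z_k\le z_{k+1}\le z_k+1.\tag{2}$$

The maximum in (1) is attained at $p_k=\min\{z_k,d(0,k)\}$, which is non-decreasing in $k$.

**Lemma 4.** *Suppose a rule outputs the page of an integer path that, for each outcome of the coins, is coordinatewise non-decreasing in $(a_1,a_2,\dots)$. Then the rule is monotone.*

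*Proof.* An ad with positive score and rank $j$ is in the first $k$ slots exactly when $Y_k\ge j$. Raising its score cannot increase $j$. It also cannot decrease any $a_i$, so it cannot decrease $Y_k$. ∎

The difficulty is that $(p_k)$ need not be a path. A prefix that wants few ads can hold back a longer prefix that wants many. The next lemma compares any such conflict with one in which $n$ organic items have score $1$, the other organic items have score $0$, and all ads have the same score $\sigma$.

**Lemma 5.** *Let $U_0=0$ and $U_k\ge p_k$ for all $k$. Let $Y=\operatorname{env}(U)$, and suppose that $Y_t<p_t$. Then $Y_t=U_s+d(s,t)$ for some $0<s<t$. Put*

$$n=s-p_s,\qquad u=U_s-p_s,\qquad D=d(n,t),\qquad q=q(n,t).$$

*There is a $\sigma\in[0,1)$ for which the following hold.*

1. *We have $U_s<d(0,s)$, $\ n\ge1$, $\ b_n>a_{p_s+1}$, $\ p_t\le t-n$, $\ u+D<q$ and $P_s>0$.*
2. *For $0\le x\le\lfloor u\rfloor+1$, we have $W_s(p_s+x)\ge\big(1-\frac{x(1-\sigma)}n\big)P_s$.*
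3. *We have $W_t(Y_t)\ge\frac{n+(u+D)\sigma}{n+q\sigma}\,P_t$.*

*Proof.* Let $s$ attain the minimum that defines $Y_t$. We have $s\ne0$ because $d(0,t)\ge p_t$. We have $s<t$ because otherwise $U_s\ge p_s\ge p_t$.

*Part 1.* From $U_s+d(s,t)<p_t\le d(0,s)+d(s,t)$ we get $p_s\le U_s<d(0,s)\le s$. Thus $p_s=z_s<s$, which gives $n\ge1$ and $a_{p_s+1}<b_n$. In particular, $P_s\ge B(n)>0$. By (2), $p_t\le z_s+t-s=t-n$, so $p_t\le q$. Also $D\le d(n,s)+d(s,t)\le p_s+d(s,t)$. Therefore

$$u+D\le Y_t<p_t\le q.\tag{3}$$

Now scale all scores so that $B(n)=n$, and set $\sigma=a_{\lfloor Y_t\rfloor+1}$. Then $\sigma\le a_{p_s+1}<b_n\le1$.

*Part 2.* We have $p_s+x\le\lfloor U_s\rfloor+1\le\min\{s,\lfloor Y_t\rfloor+1\}$. So $A(p_s+x)-A(p_s)\ge x\sigma$. By concavity, $B(n)-B(n-x)\le x$. Hence $P_s-W_s(p_s+x)\le x(1-\sigma)$, and the claim follows from $P_s\ge n$.

*Part 3.* Since $t-Y_t\ge n$, inequality (3) gives

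$$W_t(Y_t)\ge n+Y_t\sigma\ge n+(u+D)\sigma .$$

It also gives

$$P_t-W_t(Y_t)\le A(p_t)-A(Y_t)\le(q-u-D)\sigma .$$

The two bounds together prove the claim. ∎

This suggests letting each prefix take as many extra ads as it can afford.

> **Mechanism $\mathcal E(r)$, for $0<r\le 1$:**
> 1. For each $k$, let $U_k$ be the largest $y\in[0,d(0,k)]$ with $W_k(y)\ge rP_k$.
> 2. Compute $Y=\operatorname{env}(U)$.
> 3. Draw one uniform $\xi\in[0,1)$, and show the page of $(\lfloor Y_k+\xi\rfloor)_k$.
> 4. Charge the payments of Lemma 1.

The rounded vector is a path because $d$ is integral. The table $d$ is obtained by a shortest-path computation, since the quotas are difference constraints on $Y$. Given $d$ and the sorted scores, the allocation takes $O(K^2)$ arithmetic operations.

**Theorem 1.** *For every quota system:*

1. *The rule of $\mathcal E(\Gamma_4)$ is monotone and $\Gamma_4$-robust. So the mechanism is universally truthful and obtains $\Gamma_4$ times the optimum or more, for all $\alpha$ and $\beta$.*
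2. *No rule is $r$-robust for $r>\Gamma_4$. Moreover, for each $\alpha<1$ and $r>\Gamma_4$, there are items and regular priors on which every oblivious mechanism obtains less than $r$ times the optimum for some $\beta$.*

*Proof.* *Monotonicity.* By Lemma 4, it suffices to show that $U_k$ does not decrease when ad scores rise. Mark the new quantities with primes. The function $\Delta=A'-A$ is non-negative and non-decreasing. If $p'_k\ge U_k$, then $U'_k\ge p'_k\ge U_k$. Otherwise

$$W'_k(U_k)\ge rP_k+\Delta(U_k)\ge r\big(W_k(p'_k)+\Delta(p'_k)\big)=rP'_k,$$

and again $U'_k\ge U_k$.

*Robustness.* Let $r=\Gamma_4=1-\delta$. Since $W_t$ is linear between integers, $\mathbb E S_t\ge W_t(Y_t)$. If $Y_t\ge p_t$, then $Y_t\in[p_t,U_t]$, and concavity gives $W_t(Y_t)\ge rP_t$.

Otherwise apply Lemma 5. As $U_s<d(0,s)$, continuity gives $W_s(U_s)=rP_s$. Part 2 with $x=u$ then yields $u\ge\delta n/(1-\sigma)$. The definition of $\Gamma_4$, applied to the pair $(n,t)$, yields $q-D\le\delta(4n+q)$. Hence

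$$(q-D-u)\sigma\le\delta\Big(q\sigma+n\Big(4\sigma-\frac{\sigma}{1-\sigma}\Big)\Big)\le\delta(n+q\sigma),$$

where the last step uses $4\sigma(1-\sigma)\le1$. Part 3 now gives $W_t(Y_t)\ge rP_t$.

*Impossibility.* For $\sigma\in[0,1]$, let $H(s,\sigma)$ be the profile with $K$ ads of score $\sigma$, $s$ organic items of score $1$, and $K$ organic items of score $0$. Fix $t>s$, and write $D=d(s,t)$ and $q=q(s,t)$. The first $t$ slots can hold $q$ ads together with all $s$ good organic items, so

$$P_s=s,\qquad P_t\ge s+q\sigma.\tag{4}$$

An admissible page with $y$ ads in its first $s$ slots has

$$S_s\le s-y(1-\sigma),\qquad S_t\le s+(y+D)\sigma.\tag{5}$$

Take $\sigma=1/2$ and a pair $(s,t)$ that attains $\Gamma_4$. Then every admissible page satisfies

$$S_s+S_t\le 2s+D/2=\Gamma_4\,(2s+q/2)\le\Gamma_4(P_s+P_t).$$

So no rule is more than $\Gamma_4$-robust.

For the statement about mechanisms, take unit weights, and choose the volumes so that the numbers $(1-\alpha)g_i$ form $H(s,1/2)$. Let the values be uniform on $[0,\varepsilon]$. By individual rationality, the revenue under $\beta^{(s)}$ or $\beta^{(t)}$ is at most $K\varepsilon$. An oblivious mechanism has the same distribution of pages under both vectors, so its two objective values sum to at most $2s+D/2+2K\varepsilon$. Fixed pages without payments show that the two optima sum to at least $2s+q/2$. A small $\varepsilon$ finishes the proof. ∎

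By continuity, the impossibility remains true if exposures must be positive and strictly decreasing, as in [9].

We turn to deterministic rules. Define

$$\Gamma_{\det}=\min\ \max\Big\{1-\frac{(u+1)(1-\sigma)}{s},\ \frac{s+(u+d(s,t))\sigma}{s+q(s,t)\sigma}\Big\}.$$

The minimum runs over $0<s<t\le K$, integers $0\le u<q(s,t)-d(s,t)$, and $\sigma\in[0,1]$. It is $1$ if no such $s,t,u$ exist. For fixed $s,t,u$, the best $\sigma$ makes the two terms equal, so it solves a quadratic equation. Let $\mathcal E_{\det}(r)$ be $\mathcal E(r)$ with $y$ restricted to integers in step 1. It uses no randomness.

**Theorem 2.** *For every quota system, the rule of $\mathcal E_{\det}(\Gamma_{\det})$ is monotone and $\Gamma_{\det}$-robust. No deterministic rule is $r$-robust for $r>\Gamma_{\det}$.*

*Proof.* Monotonicity and the case $Y_t\ge p_t$ are as in Theorem 1. Let $r=\Gamma_{\det}$, suppose that $Y_t<p_t$, and apply Lemma 5. Now $u$ is an integer and $U_s+1\le d(0,s)$, so $W_s(U_s+1)<rP_s$. By part 2, the first term in the definition of $\Gamma_{\det}$, taken at $(n,t,u,\sigma)$, is below $r$. The second term is therefore at least $r$, and part 3 gives $W_t(Y_t)\ge rP_t$.

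Conversely, run a deterministic rule on $H(s,\sigma)$. It puts either at least $u+1$ ads or at most $u$ ads in the first $s$ slots. By (4) and (5), its ratio is at most the first term in the former case and at most the second term in the latter. ∎

This impossibility concerns guarantees on every score profile. We do not claim it for averages over continuous priors, where the bids themselves can serve as random coins.

### 3.2 The Constrained Problem

Whether a GMV floor is met depends on $\beta$, so we allow the platform to measure the expected GMV of the mechanisms it runs. We adapt the dichotomy of [9]. The argument does not need GMV to be monotone in the multiplier.

**Theorem 3.** *Let $V_0\ge0$ be an attainable floor, with optimal revenue $R^*$. Let $C$ be a known upper bound on the revenue and GMV of feasible mechanisms, and let $0<\varepsilon\le C/2$. From $O(\log(C/\varepsilon))$ exact evaluations of expected GMV, one can find a lottery over at most two values of $\alpha$ under which $\mathcal E(\Gamma_4)$ has*

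$$\mathrm{Revenue}\ge\Gamma_4R^*-\varepsilon,\qquad \mathrm{GMV}\ge\Gamma_4V_0-\varepsilon.$$

*Proof.* Put $r=\Gamma_4$ and $T=rV_0-\varepsilon$. Let $R(\lambda)$ and $V(\lambda)$ be the revenue and GMV of $\mathcal E(r)$ with $\alpha=1/(1+\lambda)$. By Theorem 1,

$$R(\lambda)\ge rR^*+\lambda\big(rV_0-V(\lambda)\big).\tag{6}$$

If $V(0)\ge T$, use $\lambda=0$. Otherwise, note that $R^*\ge0$, so (6) gives $V(C/\varepsilon)\ge T$. Bisection finds $\lambda_-<\lambda_+\le\lambda_-+\varepsilon/C$ with $V(\lambda_-)<T\le V(\lambda_+)$. Use $\lambda_+$ with the probability $\mu$ that makes the expected GMV equal to $T$, and use $\lambda_-$ otherwise. Averaging (6), the revenue is at least

$$rR^*+\lambda_-\varepsilon+\mu(\lambda_+-\lambda_-)\big(rV_0-V(\lambda_+)\big)\ge rR^*-\varepsilon.\qquad∎$$

## 4 Extensions

### 4.1 Greedy Mechanisms with a Threshold

We now ask how far one can get by comparing only the next ad with the next organic item.

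> **Mechanism $\mathcal G(\theta)$, for $0\le\theta\le1$:**
> 1. Visit the slots from the top. Take the next ad if no quota forbids it and its score is at least $\theta$ times the score of the next organic item. Otherwise take the next organic item.
> 2. Show the page of the resulting counting vector, and charge the payments of Lemma 1.

Up to tie-breaking, $\mathcal G(1)$ is the mechanism of [9] for the number budget, for rows and for columns.

Let $z^\theta_k$ be the number of $i\le k$ with $a_i\ge\theta b_{k-i+1}$. As before, these indices form an initial segment, and $z_k^\theta$ is non-decreasing in $k$. Also $z_k^\theta\ge z_k$.

**Lemma 6.** *The counting vector $Y^\theta$ of $\mathcal G(\theta)$ equals $\operatorname{env}(z^\theta)$. In particular, $\mathcal G(\theta)$ is monotone and $Y^\theta\ge Y^1=\operatorname{env}(p)$.*

*Proof.* The score test at slot $k$ says that $Y^\theta_{k-1}+1\le z^\theta_k$. So $Y^\theta\le z^\theta$, and hence $Y^\theta\le Y':=\operatorname{env}(z^\theta)$. We prove $Y'_k\le Y^\theta_k$ by induction on $k$.

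- If slot $k$ takes an ad, then $Y'_k\le Y'_{k-1}+1\le Y^\theta_k$.
- If the score test fails, then $Y'_k\le z^\theta_k\le Y^\theta_k$.
- If a quota on $J=(s,e]\ni k$ is full, then $Y'_k\le Y'_s+c_J\le Y^\theta_s+c_J=Y^\theta_k$.

Monotonicity follows from Lemma 4. Finally, a path lies below $z$ exactly when it lies below $p$, so $\operatorname{env}(z)=\operatorname{env}(p)$. ∎

The guarantee of plain greedy ranking is the formula of Theorem 1 with $4$ replaced by $1$.

**Theorem 4.** *For every quota system, the largest $r$ for which $\mathcal G(1)$ is $r$-robust is $\Gamma_1$.*

*Proof.* If $Y^1_t=p_t$, there is no loss at $t$. Otherwise Lemma 5 with $U=p$ gives $u=0$ and

$$\frac{W_t(Y^1_t)}{P_t}\ge\frac{n+D\sigma}{n+q\sigma}\ge\frac{n+D}{n+q}\ge\Gamma_1.$$

On $H(s,\sigma)$ with $\sigma<1$, the rule puts no ad in the first $s$ slots. Apply (4) and (5), and let $\sigma\to1$. ∎

For $\kappa\ge0$, call a quota system *$\kappa$-spaced* if, for all $0<s<t\le K$,

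$$s-d(0,s)+d(s,t)\ \ge\ \kappa\min\{d(0,s),\ t-s-d(s,t)\}.\tag{7}$$

Every quota system is $0$-spaced.

**Theorem 5.** *Suppose the quota system is $\kappa$-spaced.*

1. *Draw $\xi$ uniformly from $(0,1]$, and let $\theta=\max\{0,\,1-\frac1{(5+\kappa)\xi}\}$. Then $\mathcal G(\theta)$ is $\frac{4+\kappa}{5+\kappa}$-robust.*
2. *Let $\theta$ be the positive root of $(1+\kappa)\theta^2+(1-\kappa)\theta=1$. Then $\mathcal G(\theta)$ is $\theta$-robust.*

*Proof.* Put $\delta=1/(5+\kappa)$ in the first case and $\delta=1-\theta$ in the second. In both cases, for $0\le x<1$,

$$(1-x)\Pr[\theta\le x]\le\delta,\qquad x\Pr[\theta>x]\le\delta\big(1+(1+\kappa)x\big).\tag{8}$$

In the first case, $\Pr[\theta\le x]=\min\{1,\delta/(1-x)\}$. When the left side of the second inequality is positive, that inequality is equivalent to $1\le\delta\big(\frac1{x(1-x)}+1+\kappa\big)$, which holds since $x(1-x)\le1/4$. In the second case, (8) follows from $\theta/(1+(1+\kappa)\theta)=1-\theta$.

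Fix $t$. Write $p=p_t$, $M=d(0,t)$, $y=Y^1_t$ and $\gamma=p-y\ge0$. Since $y\le Y^\theta_t\le M$,

$$P_t-W_t(Y^\theta_t)\le\sum_{i=y+1}^{p}a_i\,\mathbf 1[Y^\theta_t<i]+\sum_{i=p+1}^{M}(b_{t-i+1}-a_i)\,\mathbf 1[Y^\theta_t\ge i].\tag{9}$$

We charge the two sums to disjoint parts of $P_t=A(p)+B(t-p)$.

*Ads that come too early.* For $p<i\le M$ we have $a_i<b_{t-i+1}$. The event $Y^\theta_t\ge i$ implies $\theta\le a_i/b_{t-i+1}$. By (8), the $i$th term has expectation at most $\delta b_{t-i+1}$. So the second sum has expectation at most $\delta\big(B(t-p)-B(t-M)\big)$.

*Ads that come too late.* Let $i\le p$. We claim that $a_i\ge\theta b_{p-i+1}$ implies $Y^\theta_t\ge i$. By Lemma 6, we must show that $z^\theta_s\ge i':=i-d(s,t)$ for every $s$. This is clear if $s\ge t$ or $i'\le0$. Otherwise $p\le s+d(s,t)$ gives $s-i'+1\ge p-i+1\ge1$. Hence

$$a_{i'}\ge a_i\ge\theta b_{p-i+1}\ge\theta b_{s-i'+1},$$

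which proves the claim.

By the claim and (8), the $i$th term of the first sum has expectation at most $\delta\big(b_{p-i+1}+(1+\kappa)a_i\big)$. The first sum is empty if $\gamma=0$, and then we are done. So let $\gamma>0$. Its expectation is at most

$$\delta\big(B(\gamma)+A(p)-A(y)+\kappa\gamma\,a_{y+1}\big).$$

Thus (9) has expectation at most $\delta P_t$, provided that

$$B(\gamma)+\kappa\gamma\,a_{y+1}\le A(y)+B(t-M).\tag{10}$$

*Proof of (10).* Apply Lemma 5 with $U=(p_k)_k$. It gives $0<s<t$ and $n=s-p_s$ such that $y=p_s+d(s,t)$, $p\le t-n$ and $b_n>a_{p_s+1}\ge a_{y+1}$. From $p\le d(0,s)+d(s,t)$ and $p\le t-n$ we obtain

$$\gamma\le d(0,s)-p_s,\qquad\gamma\le t-s-d(s,t).$$

Let $h=s-d(0,s)$. The first inequality gives $n\ge h+\gamma$. The second, with $M\le d(0,s)+d(s,t)$, gives $t-M\ge h+\gamma$. Therefore

$$B(t-M)\ge B(\gamma+h)\ge B(\gamma)+h\,a_{y+1}.$$

Also $A(y)\ge d(s,t)\,a_{y+1}$. Finally, (7) gives $h+d(s,t)\ge\kappa\gamma$, and (10) follows. ∎

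### 4.2 Number Budgets and Fixed Ad Slots

Li et al. correctly observe that greedy ranking is optimal under a budget on the total number of ads. We can now say exactly how far this extends.

**Corollary 1.** *A $1$-robust rule exists if and only if the admissible sets can be described by quotas on prefixes alone. In that case $\mathcal G(1)$ is such a rule.*

*Proof.* Each of $\Gamma_4$ and $\Gamma_1$ equals $1$ exactly when $d(s,t)=q(s,t)$ for all $s<t$. If this holds, every counting vector with $Y_k\le d(0,k)$ for all $k$ satisfies $Y_t-Y_s\le q(s,t)=d(s,t)$. So prefix quotas describe the admissible sets.

Conversely, suppose that prefix quotas describe them. Since $d(0,k)\ge d(0,t)-(t-k)$ for $k\le t$, the last $q(s,t)$ slots of $(s,t]$ form an admissible set. Hence $d(s,t)=q(s,t)$. ∎

**Corollary 2.** *Every quota system has $\Gamma_1\ge1/2$, $\Gamma_{\det}\ge(\sqrt5-1)/2$ and $\Gamma_4\ge4/5$. All three bounds are attained by one system.*

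*Proof.* We have $q(s,t)-d(s,t)\le d(0,s)\le s$, so $\Gamma_\omega\ge\omega/(\omega+1)$. The deterministic bound follows from Theorem 2 and Theorem 5 with $\kappa=0$. For tightness, let $K=2$ and forbid an ad in slot 2. Then $d(1,2)=0$ and $q(1,2)=1$. So $\Gamma_\omega=\omega/(\omega+1)$ and $\Gamma_{\det}=\min_\sigma\max\{\sigma,1/(1+\sigma)\}=(\sqrt5-1)/2$. ∎

A motivation for the integrated system is that fixing ad positions in advance is wasteful. If those positions may fall back to organic items, the waste is limited.

**Corollary 3.** *For every quota system there is an admissible set $S^*$, depending only on the quotas, and a monotone $4/5$-robust randomized rule that never shows an ad outside $S^*$.*

*Proof.* The vector $(d(0,k))_k$ is an integer path. Let $S^*$ be the corresponding admissible set. The quota system that only forbids ads outside $S^*$ has the same numbers $d(0,k)$. By (1), it has the same numbers $P_k$. Apply Theorem 5 to it with $\kappa=0$. ∎

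### 4.3 The Sparse Integrated Ad System

Throughout this subsection, $1\le c<l$ and $\rho=c/l$.

**The Sparsity on Row.** The slots are cut into consecutive rows of length $l$, of which the last may be shorter. Each row holds at most $c$ ads. So $d(s,t)$ is the sum of $\min\{c,|R\cap(s,t]|\}$ over the rows $R$.

**Theorem 6.** *For row sparsity with $K\ge l^2$,*

$$\Gamma_1=1-\rho(1-\rho)\ge\frac34,\qquad\Gamma_4=1-\frac{\rho(1-\rho)}{4-3\rho}\ge\frac89 .$$

*Proof.* Fix $0<s<t$, let $D=d(s,t)$, and suppose that $\gamma=q(s,t)-D>0$. Since $\min\{c,x\}\ge\rho x$ for $x\le l$, we have $D\ge\rho(t-s)\ge\rho(D+\gamma)$. Hence $D+\gamma\ge\gamma/(1-\rho)$.

Next we show that $d(0,t)-D\le\rho s$, which gives $s\ge\gamma/\rho$. A row inside $(0,s]$ contributes $c=\rho l$ to this difference, and a row that starts after $s$ contributes $0$. At most one other row exists. Say it has $x$ slots in $(0,s]$ and $x'$ slots in $(s,t]$. If $x'\ge c$, it contributes $0$. If $x'<c$, then $t$ lies beyond this row, since otherwise $D=t-s$ and $\gamma=0$. In that case $x'=l-x$, and the row contributes $c-l+x\le\rho x$.

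It follows that

$$\frac{\gamma}{\omega s+D+\gamma}\le\frac1{\omega/\rho+1/(1-\rho)}=\frac{\rho(1-\rho)}{\omega(1-\rho)+\rho}.$$

Equality holds for $s=(l-c)l$ and $t=l^2$, where $D=c^2$ and $q(s,t)=cl$. The two numerical bounds are equivalent to $(2\rho-1)^2\ge0$ and $(3\rho-2)^2\ge0$. ∎

**The Sparsity on Column.** Now any $l$ consecutive slots hold at most $c$ ads. For $K\ge l$ and $s\le t$,

$$d(s,t)=m(t-s),\qquad m(x)=c\lfloor x/l\rfloor+\min\{c,\ x\bmod l\}.$$

The upper bound follows by cutting $(s,t]$ into blocks of length at most $l$. It is attained by repeating $c$ ads followed by $l-c$ organic items.

**Theorem 7.** *For column sparsity with $K\ge l+\min\{c,l-c\}$, let $\kappa=\max\{1,c/(l-c)\}$. Then*

$$\Gamma_1=\frac{1+\kappa}{2+\kappa},\qquad\Gamma_4=\frac{4+\kappa}{5+\kappa},$$

*and the random threshold of Theorem 5 attains $\Gamma_4$. If $c=1$, then $\Gamma_{\det}=1/\sqrt2$, and $\mathcal G(1/\sqrt2)$ attains it.*

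*Proof.* We first verify (7). Write $D=m(t-s)$. If $c\ge l/2$, then $D\ge\rho(t-s)$ gives $D\ge\kappa(t-s-D)$, which suffices. If $c\le l/2$, then $\kappa=1$. When $t-s\le c$, the right side of (7) is $0$. Otherwise $D\ge c$, and

$$s-m(s)\ge(l-c)\lfloor s/l\rfloor\ge m(s)-c .$$

So the left side of (7) is at least $m(s)$. Thus the system is $\kappa$-spaced.

The number $\gamma=q(s,t)-D$ is at most the minimum in (7). Hence $s\ge\gamma$ and $s+D\ge(1+\kappa)\gamma$. For $\omega\ge1$, this gives $\Gamma_\omega\ge(\omega+\kappa)/(\omega+1+\kappa)$. Equality holds for $s=\min\{c,l-c\}$ and $t=s+l$, where $D=c=\kappa s$ and $q(s,t)=c+s$. Theorem 5 shows that the random threshold attains $\Gamma_4$.

If $c=1$, the same pair with $u=0$ and $\sigma=1/\sqrt2$ gives

$$\Gamma_{\det}\le\max\Big\{\sigma,\frac{1+\sigma}{1+2\sigma}\Big\}=\frac1{\sqrt2}.$$

The second part of Theorem 5, with $\kappa=1$, matches this bound. ∎

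Thus one distribution, $\theta=\max\{0,1-1/(6\xi)\}$, is worst-case optimal for all $c\le l/2$ and $K\ge l+c$.

## 5 Conclusion

Among systems of upper quotas on intervals, those equivalent to prefix quotas are the only ones under which the exposures can always be ignored at no cost. For the others, the best worst-case ratio is exactly $\Gamma_4\ge4/5$. It is decided by two scroll depths, and truthfulness does not lower it. Two questions remain open.

- What is the best ratio when several ad formats have separate quotas? A page is then no longer described by a single path.
- How much does partial knowledge of the exposures help, for example knowing that they decay geometrically at an unknown rate?

## Appendix: Examples

In all three examples, $c=1$, $l=2$, $\alpha=0$ and all weights are $1$. The scores are therefore the volumes.

*Example 1 (greedy ranking is not optimal for rows).* Let $\beta=(1,0.9,0.8,0.7)$. The organic scores are $10,10,0,0$, and the ad scores are $9,9$. The greedy page $(10,10,9,0)$ has value $26.2$. The admissible page $(10,9,10,9)$ has value $32.4$. This contradicts Theorem 4 of [9].

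*Example 2 (greedy ranking is not optimal for columns).* Let $\beta=(1,0.9,0.8)$. The organic scores are $10,0,0$, and the ad scores are $9,9$. The greedy page $(10,9,0)$ has value $18.1$. The admissible page $(9,10,9)$ has value $25.2$. This contradicts Theorem 5 of [9].

*Example 3 (the ratio $5/6$).* Lower both ad scores in Example 2 to $5$. Then $(P_1,P_2,P_3)=(10,15,20)$, and $\mathcal E(5/6)$ computes $(Y_1,Y_2,Y_3)=(1/3,1,4/3)$. It shows $(5,10,5)$ with probability $1/3$ and $(10,5,0)$ otherwise. The random threshold gives the same lottery, because $\Pr[\theta\le1/2]=1/3$. The expected prefix scores are $25/3$, $15$ and $50/3$, so the first and third prefixes each receive exactly $5/6$ of their optimum.
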